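# Barriers in the Conditioning of Hybrid Variational Data Assimilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid variational data assimilation blends a climatological covariance with an ensemble covariance, using a weight $\beta$. The known upper bound on the condition number $\kappa(\beta)$ of the unpreconditioned Hessian is convex in $\beta$ and does not involve the ensemble size. We determine how far $\kappa$ itself can depart from this shape. Call an interval of weights a barrier of height $D>1$ if $\kappa$ reaches at least $D$ times both of its end values there. Take an unlocalised ensemble of $m$ members, and leave the dimension, covariances and observations free. We prove that successive barriers of heights $D_1,\dots,D_N$ can occur if and only if the angles $\arccos D_i^{-1/2}$ split into at most $m-1$ consecutive groups, each with sum less than $\pi/2$.

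The extremal examples give a lower bound for tuning. A method that sees the observation term only through extreme eigenpairs of the Hessian needs, in the worst case, order $m/\sqrt\epsilon$ evaluations to minimise $\kappa$ within a factor $1+\epsilon$. This is attained up to a logarithmic factor depending on $\epsilon$ and the search range. For ensembles of unrestricted size, we show that the possible curves, up to scaling and locally uniform limits, are exactly those for which $\sqrt{\beta(1-\beta)/\kappa(\beta)}$ is concave.

## 1 Introduction

A numerical weather forecast starts from an estimate of the current state of the atmosphere. Four-dimensional variational assimilation (4D-Var) computes this estimate by fitting a model to observations and to a prior state. The condition number of the Hessian of this least-squares problem controls the sensitivity of the solution and the standard convergence bound for conjugate gradients.

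In Hybrid 4D-Var the prior error covariance is $B=(1-\beta)B_0+\beta P_f$. The matrix $B_0$ is climatological, and $P_f$ is estimated from an ensemble of $m$ forecasts [1]. The weight $\beta$ is chosen by the user, so it is useful to know how the condition number can vary with it.

For a fixed prior covariance, bounds on the condition number were obtained by Haben et al (2011) [2] and Tabeart et al (2018, 2022) [3, 4]. Goux et al [5] sharpened such bounds for diffusion-based covariances. The closest work to ours is that of Shataer, Lawless and Nichols (2023) [6], who bounded the hybrid condition number by extreme eigenvalues of the separate components. Their upper bound for the unpreconditioned Hessian is convex in $\beta$, and in their experiments the true curve has a similar shape. They also report that their lower bounds are uninformative and that their bounds do not reflect $m$.

In this paper we ask how far this theory can be improved. We first show that its bounds for the unpreconditioned Hessian are optimal for the information they use. We then turn to the shape of the curve, where we prove three results.

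- Theorem 2 determines exactly which sequences of barriers an unlocalised $m$-member ensemble can produce. At most $m$ minima can be separated by barriers of height 2. For any smaller height there can be at least $2m-1$.
- Theorem 3 determines, up to a logarithmic factor, the worst-case number of extreme eigenpair evaluations needed to find a nearly best conditioned weight.
- Theorem 4 describes all pairs of unpreconditioned and preconditioned curves, up to scaling and limits, when $m$ is unrestricted.

Several of our tools are established. The condition number of an affine family of positive definite matrices is quasi-convex, and so has no barriers; see Maréchal and Ye (2009) [7]. The hybrid Hessian is rational in $\beta$, and after a change of variable it belongs to the Stieltjes-type class studied by Milton and Putinar [8]. We compare it with its chords, as in the usual proof of the Kantorovich inequality. Global minimisation of eigenvalues using curvature bounds was developed by Mengi et al (2014) [9], and hiding a minimum among many possible locations is a standard lower bound argument [10]. We have not found Theorems 2–4 in the literature.

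The paper is organised as follows. Section 2 formulates the problem. Section 3 reviews the known bounds and proves the restriction on barriers, and section 4 constructs the extremal systems. Section 5 treats the cost of tuning the weight. Section 6 treats unrestricted ensembles and preconditioning, and section 7 summarises the results.

## 2 Problem Formulation

### 2.1 The Hessian Matrices

Let $\hat H$ be the linearised observation operator over the assimilation window, including the model dynamics. Let $\hat R$ be the observation error covariance, and put $K=\hat H^T\hat R^{-1}\hat H$. The Hessian of incremental Hybrid 4D-Var is

$$
S(\beta)=\big((1-\beta)B_0+\beta P_f\big)^{-1}+K,\qquad 0\le\beta<1. \tag{1}
$$

Here $P_f=X_fX_f^T$, where the $m$ columns of $X_f$ are the scaled deviations from the ensemble mean. They sum to zero, so $\operatorname{rank}P_f\le m-1$. The case of a single observation time is called 3D-Var.

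**Definition 1.** A *system* is a triple $(B_0,P_f,K)$ of real symmetric $n\times n$ matrices with $B_0\succ0$, $P_f\succeq0$ singular, and $K\succeq0$. It is an *$m$-member system* if $\operatorname{rank}P_f\le m-1$.

Every $m$-member system comes from a 3D-Var problem with $m$ members. To see this, write $P_f=ZZ^T$ with $Z\in\mathbb R^{n\times(m-1)}$. Take $X_f=ZV^T$, where the columns of $V$ are an orthonormal basis of $(1,\dots,1)^\perp\subset\mathbb R^m$, and take $\hat H=K^{1/2}$, $\hat R=I$.

**Notation 1.** Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. We write $\kappa(A)=\lambda_1(A)/\lambda_n(A)$ for $A\succ0$, and $\kappa(\beta)=\kappa(S(\beta))$.

The Control Variable Transformation (CVT) replaces (1) by $I_{n+m}+U_h^TKU_h$, where $U_h=[\sqrt{1-\beta}\,B_0^{1/2}\ \ \sqrt\beta\,X_f]$. The second term is singular and $U_hU_h^T=B$, so the condition number becomes

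$$
\kappa_P(\beta)=1+\lambda_1(K^{1/2}BK^{1/2}). \tag{2}
$$

### 2.2 Barriers

**Definition 2.** Let $D_1,\dots,D_N>1$. A system has *successive barriers of heights $D_1,\dots,D_N$* if there are weights $0\le\beta_0<\dots<\beta_N<1$ such that

$$
\max_{\beta_{i-1}\le\beta\le\beta_i}\kappa(\beta)\ \ge\ D_i\max\big[\kappa(\beta_{i-1}),\kappa(\beta_i)\big],\qquad i=1,\dots,N.
$$

The *angle* of a height $D$ is $\alpha(D)=\arccos D^{-1/2}\in(0,\pi/2)$.

A convex curve has no barriers. More generally, neither does any curve that first decreases and then increases.

## 3 Theory of Barriers in Hybrid 4D-Var

We start with the existing eigenvalue bounds and their sharpness. We then derive a restriction that depends on the ensemble size.

### 3.1 Eigenvalue Bounds and Their Sharpness

**Notation 2.** Put $b_1=\lambda_1(B_0)$, $b_n=\lambda_n(B_0)$, $p_1=\lambda_1(P_f)$, $k_1=\lambda_1(K)$ and $\bar b=(1-\beta)b_1+\beta p_1$. Define $\tau(s,t)=\min(s,t)\,\big(k_1+1/\max(s,t)\big)$, and let

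$$
\tau_-=\tau\big((1-\beta)b_n,\ \bar b\big),\qquad \tau_+=\tau\big((1-\beta)b_1,\ (1-\beta)b_n+\beta p_1\big).
$$

In this notation, Theorems 4 and 6 of [6] give the following.

**Theorem 1 (Shataer, Lawless and Nichols).** *Every system satisfies*

$$
\max\left[\tau_-,\frac1{\tau_+},1\right]\le\kappa(\beta)\le\bar b\left(\frac1{(1-\beta)b_n}+k_1\right),\qquad \kappa_P(\beta)\le1+\bar b\,k_1. \tag{3}
$$

**Proposition 1.** *Prescribe the full spectra of $B_0$, $P_f$ and $K$, with $P_f$ and $K$ singular. Each upper bound in (3) is attained for all $\beta$ by a system with these spectra. For any given $b_1,b_n,p_1,k_1$ and $\beta$, the lower bound is attained with $n=2$.*

*Proof.* Take $B_0$ and $P_f$ diagonal with decreasing entries. If $K$ is diagonal with increasing entries, the extreme eigenvalues of $S$ are $1/\bar b$ and $1/((1-\beta)b_n)+k_1$. If $K$ has decreasing entries, then $\kappa_P=1+\bar bk_1$.

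For the lower bound, take $B_0=\operatorname{diag}(b_1,b_n)$, $P_f=p_1xx^T$ and $K=k_1yy^T$. Here $x$ is a unit vector and $y$ is a leading unit eigenvector of $B$. The eigenvalues of $S$ are $k_1+1/\lambda_1(B)$ and $1/\lambda_2(B)$, with ratio $\tau(\lambda_1(B),\lambda_2(B))$. As $x$ turns from $e_1$ to $e_2$, this ratio moves continuously from $\tau_-$ to $\tau_+$. Choose $x=e_1$ if $\tau_-\ge1$, and $x=e_2$ if $\tau_+\le1$. Otherwise choose $x$ so that the ratio is 1. ∎

The upper bound on $\kappa$ is an affine function plus a nonnegative multiple of $\beta/(1-\beta)$. For singular $K$, the best upper bound available from the three spectra is therefore convex, and it cannot show a barrier.

### 3.2 Barriers in Unpreconditioned Hybrid 4D-Var

**Notation 3.** Let $\theta_1,\dots,\theta_n\ge0$ be the eigenvalues of $B_0^{-1}P_f$, and let $\bar\theta=\max(1,\theta_1,\dots,\theta_n)$. Define

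$$
\ell_\theta(\beta)=1-\beta+\theta\beta,\qquad z=\frac{\ell_0(\beta)}{\ell_{\bar\theta}(\beta)},\qquad F(z)=(1-\beta)S(\beta).
$$

The map $\beta\mapsto z$ is a decreasing bijection from $[0,1)$ to $(0,1]$, and $\kappa(F(z))=\kappa(\beta)$. For $c>0$ and $0<u<v$, put

$$
f_c(z)=\frac z{z+c},\qquad \omega_c(u,v)=\arctan\sqrt{v/c}-\arctan\sqrt{u/c}.
$$

**Lemma 1.** *For an $m$-member system,*

$$
F(z)=A_0+zA_1+\sum_{j=1}^qf_{c_j}(z)F_j, \tag{4}
$$

*where $q\le m-1$ and all coefficient matrices are positive semidefinite. The numbers $c_1>\dots>c_q>0$ depend only on $B_0$ and $P_f$.*

*Proof.* Diagonalising $B_0^{-1/2}P_fB_0^{-1/2}$ and using $\ell_1=1$ gives vectors $y_i$ such that

$$
S(\beta)=\frac K{\ell_1(\beta)}+\sum_{i=1}^n\frac{y_iy_i^T}{\ell_{\theta_i}(\beta)}. \tag{5}
$$

The quotient $\ell_0/\ell_\theta$ equals 1 for $\theta=0$ and $z$ for $\theta=\bar\theta$. For $0<\theta<\bar\theta$, it equals $(1+c)f_c(z)$ with $c=\theta/(\bar\theta-\theta)$. The set $\{1,\theta_1,\dots,\theta_n\}$ has at most $m$ positive elements, and one of them is $\bar\theta$. Multiplying (5) by $\ell_0$ gives (4). ∎

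**Lemma 2.** *Let $0<u<v\le1$, and let $G$ be the affine matrix function that agrees with $F$ at $u$ and $v$. Put $\omega=\max_j\omega_{c_j}(u,v)$, with $\omega=0$ if $q=0$. For $u\le z\le v$,*

$$
G(z)\preceq F(z)\preceq\sec^2\!\omega\ G(z), \tag{6}
$$

$$
\kappa(F(z))\le\sec^2\!\omega\ \max\big[\kappa(F(u)),\kappa(F(v))\big]. \tag{7}
$$

*The maximum defining $\omega$ is attained by any $c_j$ nearest to $\sqrt{uv}$ on a logarithmic scale.*

*Proof.* The chord of $f_c$ through $u$ and $v$ is

$$
\chi(z)=\frac{cz+uv}{(u+c)(v+c)}.
$$

Write $\sigma=f_c(z)$. For every $z>0$, a direct calculation gives

$$
\frac{\chi(z)}{f_c(z)}=\frac{c^2+uv+c(z+uv/z)}{(u+c)(v+c)}=1+\frac{(\sigma-f_c(u))(\sigma-f_c(v))}{\sigma(1-\sigma)}. \tag{8}
$$

This ratio is at most 1 on $[u,v]$. Its minimum occurs at $z=\sqrt{uv}$ and equals

$$
\frac{(c+\sqrt{uv})^2}{(u+c)(v+c)}=\cos^2\omega_c(u,v), \tag{9}
$$

by the formula for the cosine of a difference. Applying these scalar bounds to each term of (4) proves (6). Hence $\kappa(F(z))\le\sec^2\!\omega\,\kappa(G(z))$.

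Let $\kappa_*$ be the maximum on the right of (7). The function $\lambda_1(G)-\kappa_*\lambda_n(G)$ is convex and is nonpositive at $u$ and $v$. Thus $\kappa(G)\le\kappa_*$ on $[u,v]$, which proves (7).

Finally,

$$
\tan\omega_c(u,v)=\frac{\sqrt v-\sqrt u}{\sqrt c+\sqrt{uv/c}},
$$

and this decreases as $|\log c-\log\sqrt{uv}|$ increases. ∎

Each $c_j$ supplies a total angle of less than $\pi/2$, and each barrier draws on just one of them. Our main result says that this is the only restriction.

**Theorem 2.** *Let $m\ge2$ and $D_1,\dots,D_N>1$. The following are equivalent.*

1. *Some $m$-member system has successive barriers of heights $D_1,\dots,D_N$.*
2. *The sequence $\alpha(D_1),\dots,\alpha(D_N)$ can be split into at most $m-1$ groups of consecutive terms, each with sum less than $\pi/2$.*
3. *There is an $m$-member 3D-Var system of dimension $m+N$, with $N$ direct observations having uncorrelated errors, for which $\kappa$ has exactly $N+1$ global minimisers $0=\beta_0<\dots<\beta_N<1$ and*

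$$
\max_{[\beta_{i-1},\beta_i]}\kappa=D_i\min_{[0,1)}\kappa,\qquad i=1,\dots,N.
$$

*Proof.* Statement 3 clearly implies statement 1. We show here that 1 implies 2, and in section 4 that 2 implies 3.

Let $z_0>\dots>z_N$ correspond to the weights in Definition 2. Since $D_1>1$, (7) forces $q\ge1$. Let $c_{j(i)}$ be nearest to $\sqrt{z_iz_{i-1}}$ on a logarithmic scale, taking the smaller index in a tie. Lemma 2 gives

$$
\alpha(D_i)\le\omega_{c_{j(i)}}(z_i,z_{i-1}). \tag{10}
$$

The points $\sqrt{z_iz_{i-1}}$ decrease with $i$, so $j(i)$ is nondecreasing. Its level sets therefore split the indices into at most $q\le m-1$ consecutive groups. Within a group, the right sides of (10) telescope to a single angle $\omega_{c_j}(u,v)<\pi/2$. ∎

**Corollary 1.** *For $m\ge2$ and $D>1$, the largest number of successive barriers of height $D$ in an $m$-member system is*

$$
(m-1)\left(\left\lceil\frac{\pi}{2\arccos D^{-1/2}}\right\rceil-1\right). \tag{11}
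$$

*Proof.* A group can contain $t$ such barriers exactly when $t\,\alpha(D)<\pi/2$. ∎

The count (11) is $m-1$ for all $D\ge2$, and $2(m-1)$ for $4/3\le D<2$. For $D=1+\epsilon$ it is asymptotic to $\pi(m-1)/(2\sqrt\epsilon)$ as $\epsilon\to0$. The order of the barriers also matters. The heights $(4,\tfrac32,\tfrac32)$ can occur with three members, whereas $(\tfrac32,4,\tfrac32)$ need four.

The restriction holds for any dimension, linearised model and observation network. It also holds after any preconditioning $W^TSW$ with $W$ invertible and independent of $\beta$. Indeed, this matrix is the Hessian of the system $(W^{-1}B_0W^{-T},W^{-1}P_fW^{-T},W^TKW)$.

High barriers need a wide range of weights. Suppose that $\beta/(1-\beta)$ changes by a factor $O$ across an interval. Since $1/z=1+\bar\theta\beta/(1-\beta)$, we have $v/u\le O$. Taking the worst value $c=\sqrt{uv}$ in (9) bounds the height by $(1+\sqrt O)^2/(4\sqrt O)$. Inside $[0.1,0.9]$, for example, no barrier is higher than $25/9$.

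## 4 Design of the Extremal Systems

We construct systems in which the ensemble determines the largest eigenvalue of $F$, and this eigenvalue is concave in $z$. The observations are chosen so that the smallest eigenvalue is a multiple of a polygon inscribed in its graph. In this section $r=m-1$. All the systems have $P_f\preceq B_0$, so $z=1-\beta$.

### 4.1 The Ensemble Block

**Lemma 3.** *Let $\Lambda>1$ and $\xi>0$. There are positive definite $r\times r$ matrices $B',P'$ and numbers $1/\Lambda=c_1>\dots>c_r>0$ with the following properties. The windows $W_j=[c_j/\Lambda,c_j\Lambda]$ are disjoint. If*

$$
E(z)=z\big(zB'+(1-z)P'\big)^{-1},\qquad g(z)=\lambda_1(E(z)),
$$

*then $g'>0$, $g''<0$ and $(g/z)'<0$ on $J=[c_r/\Lambda,1]$, and*

$$
\frac1{1+\xi}<\frac{g(z)}{\sqrt{c_j}\,f_{c_j}(z)}<1+\xi\qquad\text{for }z\in W_j. \tag{12}
$$

*Proof.* Put $c_j=\Lambda^{-1}\rho^{1-j}$ with $\rho>\Lambda^2$, so that the windows are disjoint. The function $g_0=\sum_j\sqrt{c_j}f_{c_j}$ satisfies the three derivative inequalities.

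On $W_j$, the $j$th term of $g_0$ is at least $\sqrt{c_j}/(1+\Lambda)$. Since $\sqrt cf_c(z)\le\min(\sqrt c,z/\sqrt c)$, each other term is at most $\Lambda\sqrt{c_j/\rho}$. Thus $g_0$ satisfies (12) for large $\rho$, which we now fix.

For $\eta>0$, let $Y$ have columns $y_j=e_1+\eta e_j$. It is triangular and invertible. Put

$$
P'=Y^{-T}\operatorname{diag}(c_j^{1/2})\,Y^{-1},\qquad B'=Y^{-T}\operatorname{diag}(c_j^{1/2}+c_j^{-1/2})\,Y^{-1}.
$$

Then $E(z)=\sum_j\sqrt{c_j}f_{c_j}(z)\,y_jy_j^T$. This expression is smooth in $(z,\eta)$, and at $\eta=0$ it equals $g_0(z)e_1e_1^T$, whose largest eigenvalue is simple. That eigenvalue is therefore smooth near the compact set $J\times\{0\}$. Hence $g\to g_0$ in $C^2(J)$ as $\eta\to0$, and all the strict inequalities hold for small $\eta>0$. ∎

### 4.2 The Observations

Choose nodes $1=z_0>\dots>z_N$ in $J$. Let $L_i(z)=a_i+d_iz$ be the chord of $g$ through $z_i$ and $z_{i-1}$. We have $d_i>0$ because $g$ increases, and $a_i>0$ because $g/z$ decreases. By concavity, $\min_lL_l=L_i$ on $[z_i,z_{i-1}]$.

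For $\delta>0$, define an $m$-member system of dimension $r+N+1=m+N$ by

$$
\begin{aligned}
B_0&=B'\oplus\operatorname{diag}\big(1/(\delta a_i)\big)\oplus\big(1/g(z_N)\big),\\
P_f&=P'\oplus0\oplus0,\\
K&=0\oplus\operatorname{diag}(\delta d_i)\oplus0.
\end{aligned} \tag{13}
$$

The $N$ middle coordinates are observed directly, with error variances $1/(\delta d_i)$.

**Lemma 4.** *If $\delta\max_iL_i(1)<\min_J\lambda_r(E)$, then the system (13) satisfies*

$$
\kappa(1-z)=\frac{g(z)}{\delta\min_iL_i(z)},\qquad z_N\le z\le1. \tag{14}
$$

*The minimum of $\kappa$ on $[0,1)$ is $1/\delta$, and it is attained exactly at the weights $1-z_i$.*

*Proof.* Substitution in (1) gives

$$
zS(1-z)=E(z)\oplus\operatorname{diag}\big(\delta L_i(z)\big)\oplus g(z_N). \tag{15}
$$

For $z\ge z_N$, the largest eigenvalue is $g(z)$ and the smallest is $\delta\min_iL_i(z)$. This proves (14). By strict concavity, $g\ge\min_iL_i$ on $[z_N,1]$, with equality exactly at the nodes. For $0<z<z_N$, (15) gives $\kappa(1-z)\ge g(z_N)/(\delta L_N(z))>1/\delta$. ∎

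*Completion of the proof of Theorem 2.* Assume statement 2. Choose $\alpha_i'>\alpha(D_i)$ so that all group sums remain below $\pi/2$. Choose $\Lambda$ so large that every group sum is below $\omega_1(1/\Lambda,\Lambda)$, which is the angle of a window. Choose $\xi>0$ with $\sec^2\alpha_i'>(1+\xi)^2D_i$ for all $i$, and apply Lemma 3.

For the indices $i$ in the $j$th group, place adjacent intervals $[u_i,v_i]\subset W_j$ in decreasing order, with $\omega_{c_j}(u_i,v_i)=\alpha_i'$. Then

$$
1\ge v_1>u_1\ge v_2>\dots\ge v_N>u_N.
$$

Let $\Phi(u,v)$ be the maximum on $[u,v]$ of the ratio of $g$ to its chord through $u$ and $v$. By (9) and (12), $\Phi(u_i,v_i)>D_i$. The function $\Phi$ is continuous and tends to 1 as $u\to v$. By concavity of $g$, it does not decrease when the interval is enlarged.

Put $z_0=1$, and suppose that $z_{i-1}\ge v_i$ has been chosen. Then $\Phi(u_i,z_{i-1})>D_i$, so there is $z_i\in(u_i,z_{i-1})$ with $\Phi(z_i,z_{i-1})=D_i$. For $i<N$ we have $z_i>v_{i+1}$, and the choice can be continued. Lemma 4, applied to these nodes with $\delta$ small, gives statement 3. ∎

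The matrix $K$ in (13) is singular. By Proposition 1, each of these systems shares all three spectra with a system whose condition number is convex in $\beta$.

## 5 The Cost of Tuning Unpreconditioned Hybrid 4D-Var

Since the spectra do not determine the shape of $\kappa$, one may try to find a good weight by computing the condition number at trial weights. We now count the trials required.

**Definition 3.** A *tuning method* is given $B_0$, $P_f$, $\beta_{\max}<1$ and $\epsilon>0$. It learns about $K$ only through *evaluations*. In each one it adaptively chooses $\beta\in[0,\beta_{\max}]$, and receives the largest and smallest eigenvalues of $S(\beta)$ with an arbitrary unit eigenvector for each. It *succeeds* if it returns $\hat\beta\in[0,\beta_{\max}]$ with

$$
\kappa(\hat\beta)\le(1+\epsilon)\min_{[0,\beta_{\max}]}\kappa.
$$

This describes an eigenvalue routine used as a black box. The lower bound below does not cover methods that inspect $K$ in other ways.

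**Theorem 3.** *Let $m\ge2$ and $0<\epsilon\le1/50$.*

*(a) There are $B_0$, $P_f$ and $\beta_{\max}$, with $\operatorname{rank}P_f=m-1$ and $n=O(m/\sqrt\epsilon)$, for which the following holds. If a deterministic or randomised tuning method uses at most $Q$ evaluations and succeeds with probability at least $s$ for every $K$, then*

$$
Q\ge\frac{s\,(m-1)}{\sqrt\epsilon}-1.
$$

*(b) A deterministic tuning method succeeds on every $m$-member system with at most*

$$
(m-1)\left\lceil\frac3{\sqrt\epsilon}\right\rceil\left\lceil\log_2\!\left(2+\frac{2T}\epsilon\right)\right\rceil
$$

*evaluations, where $T=\log\big(1+\bar\theta\beta_{\max}/(1-\beta_{\max})\big)$.*

*Proof of (a).* Put $\nu=\lceil\sqrt{3/\epsilon}\,\rceil-1$. Then $3/\nu^2>\epsilon$ and $\nu-4\ge1/\sqrt\epsilon$. Apply Lemma 3 with $\Lambda=\nu-1$ and a small $\xi$ chosen below. In each window $W_j$, take the nodes

$$
\frac{c_jl}{\nu-l},\qquad l=1,\dots,\nu-1,
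$$

at which $f_{c_j}=l/\nu$. List all the nodes as $1=z_0>\dots>z_N$, and put $\beta_{\max}=1-z_N$. Let $I_i=(z_i,z_{i-1}]$, with $z_N$ added to $I_N$. Call $i$ *inner* if $z_{i-2},z_{i-1},z_i,z_{i+1}$ lie in one window. There are $M=(m-1)(\nu-4)$ inner indices.

For an inner $i$ in window $W_j$, let $z_i^*\in I_i$ be the point at which $f_{c_j}$ equals the mean of its values at $z_i$ and $z_{i-1}$. By (8), the two neighbouring chords of $f_{c_j}$, extended to $z_i^*$, exceed $f_{c_j}(z_i^*)$ by a factor of at least

$$
1+4\cdot\frac1{2\nu}\cdot\frac3{2\nu}>1+\epsilon.
$$

The coefficients of these linear extrapolations depend only on $\nu$ and $l$. We can therefore choose $\xi$, depending only on $\epsilon$, so that (12) gives $L_{i\pm1}(z_i^*)>(1+\epsilon)g(z_i^*)$. By concavity, the more distant chords are higher still. Thus

$$
\min_{l\ne i}L_l(z_i^*)>(1+\epsilon)\,g(z_i^*). \tag{16}
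$$

Let $\mathcal S$ be the system (13). For each inner $i$, form $\mathcal S_i$ by replacing $d_i$ with $d=\max_lL_l(1)/z_N$. This changes one observation error variance and nothing else. The new line $a_i+dz$ lies above all the $L_l$ on $[z_N,1]$.

Choose $\delta$ with $\delta(\max_la_l+d)<\min_J\lambda_r(E)$. By (15), the condition number of $\mathcal S_i$ on $[z_N,1]$ is $g/(\delta\min_{l\ne i}L_l)$. Outside $I_i$ this is at least $1/\delta$. At $z_i^*$ it is less than $1/((1+\epsilon)\delta)$, by (16). Success on $\mathcal S_i$ therefore requires $1-\hat\beta\in I_i$.

For $\mathcal S$, answer an evaluation at $z\in I_l$ with a leading eigenvector from the block $E(z)$ and with the $l$th observed coordinate vector, together with their eigenvalues. The same answer is valid for $\mathcal S_i$ whenever $l\ne i$, and we use it there too.

Fix the random choices of the method and run it on $\mathcal S$. Its evaluations and its output meet at most $Q+1$ of the intervals. For every other inner $i$, the run on $\mathcal S_i$ is identical and fails. Averaging over inner $i$ and over the random choices gives $s\le(Q+1)/M$. ∎

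*Proof of (b).* The search range is $z\in[e^{-T},1]$. Divide it into at most $m-1$ intervals according to the nearest $c_j$ of Lemma 1, on a logarithmic scale. With $\nu=\lceil3/\sqrt\epsilon\,\rceil$, divide each interval into at most $\nu$ cells $[u,v]$ satisfying $\omega_{c_j}(u,v)\le\pi/(2\nu)$. If $q=0$, use one cell. By Lemma 2, on each cell

$$
G\preceq F\preceq DG,\qquad D=\sec^2\frac\pi{2\nu}.
$$

Suppose that an evaluation at a point $z$ of a cell returns eigenvectors $x$ and $y$ for the largest and smallest eigenvalues. Since $B_0$ and $P_f$ are known, it reveals $x^TKx$ and $y^TKy$. It therefore determines the function

$$
\Psi(z')=\frac{x^TG(z')x}{y^TG(z')y}.
$$

This is a ratio of positive affine functions on the cell, so it is monotone. On one known side of $z$ we have $\Psi(z')\ge\Psi(z)$, and there

$$
\kappa(F(z'))\ge\frac{\Psi(z')}D\ge\frac{\Psi(z)}D\ge\frac{\kappa(F(z))}{D^2}.
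$$

We discard that side.

Apply this step $\lceil\log_2(2+2T/\epsilon)\rceil$ times in each cell, always at the logarithmic midpoint of the part that remains. The final interval has logarithmic length at most $\epsilon/2$, and one of its endpoints has been evaluated. By (4),

$$
F(z)\preceq F(z')\preceq(z'/z)F(z)\qquad\text{for }z\le z',
$$

so $\kappa$ varies on that interval by a factor of at most $e^{\epsilon/2}$.

Return the best evaluated weight. It is optimal within a factor $\max(D^2,e^{\epsilon/2})$. This is at most $1+\epsilon$, because $D^{-2}\ge1-\pi^2/(2\nu^2)\ge1-0.55\,\epsilon$. ∎

## 6 Unrestricted Ensembles and Preconditioning with CVT

We now drop the restriction on $m$. This case is also relevant to localisation, which raises the rank of $P_f$. One concavity condition on $\kappa$ remains, and it is the only restriction on the shape of the curve.

**Theorem 4.** *Let $\varphi,\psi:(0,1)\to(0,\infty)$. There is a sequence of systems whose curves $\kappa$ and $\kappa_P$, each divided by a suitable positive constant, converge locally uniformly to $\varphi$ and $\psi$ if and only if both of the following hold.*

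*(a) The function $\sqrt{\beta(1-\beta)/\varphi(\beta)}$ is concave.*

*(b) The function $\psi$ is convex, $\psi/\beta$ is nonincreasing, and $\psi/(1-\beta)$ is nondecreasing.*

*In particular, the curves $\kappa$ and $\kappa_P$ of every system satisfy (a) and (b).*

*Proof.* We first prove necessity. Weighted harmonic means and geometric means of positive concave functions are concave. By (5), for a unit vector $x$ we have $x^TSx=\sum_\theta t_\theta/\ell_\theta$ with coefficients $t_\theta\ge0$. Hence $1/(x^TSx)$ is concave. So is

$$
\beta(1-\beta)\,x^TSx=\sum_\theta t_\theta\left(\frac1\beta+\frac\theta{1-\beta}\right)^{-1}.
$$

Minimising over $x$ shows that $1/\lambda_1(S)$ and $\beta(1-\beta)\lambda_n(S)$ are both concave. Their geometric mean is $\sqrt{\beta(1-\beta)/\kappa}$, which proves (a) for $\kappa$.

By (2), $\kappa_P$ is a maximum of affine functions that are positive on $[0,1]$. This gives (b). Both conditions are preserved by scaling and by positive pointwise limits.

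For sufficiency, it is enough to approximate on a fixed compact interval $J\subset(0,1)$. Put $w=\sqrt{\beta(1-\beta)/\varphi}$. The tangent lines of $w$ lie above $w$, so they are nonnegative on $[0,1]$. A tangent line of $\psi$ takes the values $\psi-\beta\psi'$ and $\psi+(1-\beta)\psi'$ at 0 and 1, and these are nonnegative by (b). After an arbitrarily small uniform change on $J$, we may thus assume that

$$
w=\min_iw_i,\qquad\psi=\max_l\psi_l,
$$

for finitely many affine functions that are positive on $[0,1]$. Write $w_i=a_i\beta+d_i(1-\beta)$. We take a direct sum of three kinds of blocks.

First, for each $i$, take

$$
B_0=\begin{pmatrix}1/(2a_i)&0\\0&\eta\end{pmatrix},\qquad
P_f=\begin{pmatrix}0&0\\0&1/(2d_i)\end{pmatrix},\qquad
K=\frac1\eta\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$

These blocks make the full ensemble covariance singular. If $B^{-1}=\operatorname{diag}(s,t)$, the smaller eigenvalue of the Hessian of the block is

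$$
\frac{s+t}2+\frac1\eta-\sqrt{\frac1{\eta^2}+\frac{(s-t)^2}4}.
$$

As $\eta\to0$, this converges uniformly on $J$ to

$$
\frac{a_i}{1-\beta}+\frac{d_i}\beta=\frac{w_i}{\beta(1-\beta)}.
$$

Fix a small $\eta$, and let $\mu$ be an upper bound on $J$ for all Hessian eigenvalues of these blocks.

Second, for each $i$, take a scalar block with $B=w_i/C$ and $K=0$. Choose $C$ so that its Hessian $C/w_i$ is at least $2\mu$ on $J$ for all $i$.

Third, for each $l$, take a scalar block with $B=C'\psi_l/\mu$ and $K=\mu$. For large $C'$, its Hessian lies in $[\mu,2\mu]$, and these blocks determine the largest eigenvalue in (2).

On $J$, the direct sum has $\lambda_1(S)=C/w$ and $\kappa_P=1+C'\psi$. Its smallest Hessian eigenvalue comes from the blocks of the first kind, and is arbitrarily close to $w/(\beta(1-\beta))$. Thus $\kappa/C$ and $\kappa_P/C'$ approximate $\varphi$ and $\psi$ as closely as we wish. ∎

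The concavity gives a lower bound of a different kind from (3).

**Corollary 2.** *Let $0<\beta_1<\beta_2<1$, and let $A$ be the affine function with $A(\beta_i)=\sqrt{\beta_i(1-\beta_i)/\kappa(\beta_i)}$ for $i=1,2$. Then*

$$
\kappa(\beta)\ge\frac{\beta(1-\beta)}{A(\beta)^2}\qquad\text{for }\beta\in(0,1)\setminus(\beta_1,\beta_2),
$$

*and the reverse inequality holds on $[\beta_1,\beta_2]$. For any fixed $\beta_1,\beta_2,\beta$, there are systems for which the ratio of the two sides is arbitrarily close to 1.*

*Proof.* A concave function lies above its chord between the two nodes and below it elsewhere. For sharpness, apply Theorem 4 with $\varphi=\beta(1-\beta)$ and $\psi=1$. ∎

By Theorem 4, CVT removes all barriers, and the shape of $\kappa_P$ places no restriction on the shape of $\kappa$.

In the experiments of [6], the minimum of $\kappa_P$ is predicted well by the weight $b_1/(b_1+p_1)$. This depends on the test problem. For

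$$
B_0=I_2,\qquad P_f=\operatorname{diag}(1,0),\qquad K=\operatorname{diag}(0,k_1),\quad k_1>0,
$$

we have $\kappa_P=1+(1-\beta)k_1$. The predicted weight $1/2$ then loses a factor $1+k_1/2$, which is unbounded. The same example shows that the square-root term in the lower bound of Theorem 5 in the arXiv version of [6] does not hold in general. It would give $\kappa_P\ge1+\sqrt{\beta(1-\beta)}\,k_1$, which fails for $1/2<\beta<1$. We have not used that bound.

## 7 Summary

We have studied how the conditioning of Hybrid 4D-Var can vary with the weight of the ensemble. Our findings are as follows.

- For singular $K$, the unpreconditioned upper bound of [6] is optimal even when the full spectra of $B_0$, $P_f$ and $K$ are known. The lower bound is optimal for the four eigenvalues it uses.
- Without localisation, $m$ members allow exactly those sequences of barriers whose angles fit into $m-1$ consecutive groups, each with sum below $\pi/2$. Every such sequence occurs between global minimisers of a 3D-Var system with direct, uncorrelated observations.
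- Tuning the weight from extreme eigenpairs needs order $m/\sqrt\epsilon$ evaluations in the worst case. This is attained up to a factor of order $\log(2+T/\epsilon)$.
- For unrestricted ensembles, concavity of $\sqrt{\beta(1-\beta)/\kappa}$ characterises the unpreconditioned curves up to scaling and limits. The shape of the CVT curve can be prescribed independently, subject to condition (b) of Theorem 4.

The restrictions hold for every system, while the examples are worst cases and may have very large condition numbers. They are consistent with the regular curves reported in [6] for second-order autoregressive covariances. They show that any proof of such regularity must use more than the spectra of the three components.
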